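# The Minimax Sample Complexity of Reinforcement Learning with a Latent Low-Rank Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding an $\varepsilon$-optimal policy in a Markov decision process with $n$ states, $n$ actions and effective horizon $H$ takes about $n^2H^3/\varepsilon^2$ simulator queries. When the rewards and the transition tensor share an unknown low-dimensional factor, known algorithms replace $n^2$ by $n$, but they pay higher powers of $H$ and a polynomial in a condition number. We determine which of these losses are necessary. For fixed rank and coherence, the minimax sample complexity is, up to logarithmic factors,
$$\frac{nH^3}{\varepsilon^2}\,\min\Big\{1+\frac{\varepsilon}{\lambda},\;H,\;n\Big\},$$
where $\lambda$ is the smallest normalized singular value of the optimal action-value matrix on the factor. Thus the cubic horizon dependence survives whenever $\lambda\ge\varepsilon$. Poor conditioning can cost one more factor of $H$, and never costs more. The upper bounds are attained in polynomial time. Their main ingredient is a matrix estimator, sampled mostly on a few rows and columns, whose error at each entry scales with the noise level of that entry.

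## 1 Introduction

The action values of a finite Markov decision process (MDP) form a matrix indexed by states and actions, and its transition probabilities form a third-order tensor. Without further structure, a learner must sample every state–action pair. With $S$ states, $A$ actions, discount factor $\gamma$ and $H=1/(1-\gamma)$, the optimal number of simulator queries is $\widetilde\Theta(SAH^3/\varepsilon^2)$ [2, 20].

Often the actions are blends of a few basic effects, or the states are blends of a few basic types, with unknown weights. The action-value matrices then have low rank, and matrix estimation can reduce $SA$ to $S+A$ [17, 19, 21]. We study the model of Sam, Chen and Yu [17], in which the rewards and transitions share a latent factor.

The existing guarantees are optimal in $S+A$ and $\varepsilon$, but they leave two questions open. Can the reduction to $S+A$ be obtained with the tabular dependence on the horizon? And must the sample size grow with the condition number of the value matrices? We answer both, and show that the answers are linked.

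### 1.1 Main contributions

(i) We determine the minimax sample complexity jointly in the size, horizon, accuracy and conditioning, for fixed rank and coherence (Theorem 1). Under the usual assumption of a bounded condition number, it is $\widetilde\Theta(nH^3/\varepsilon^2)$ (Corollary 1).

(ii) We give two polynomial-time algorithms (Theorem 3). One needs incoherence of the factor and no spectral assumption. The other needs a lower bound on one singular value of $Q^*$ and no incoherence. The second rests on a variance-adaptive entrywise estimator (Theorem 2).

(iii) We prove that the cubic rate fails for ill-conditioned problems. Already at rank three and constant coherence, $\Omega(nH^4/\varepsilon^2)$ queries can be necessary (Theorem 4).

### 1.2 Related work

#### 1.2.1 Reinforcement learning with low-rank value matrices

Shah, Song, Xu and Yang [19] combined value iteration with estimation from anchor states and actions, for small discount factors. Sam, Chen and Yu [17] showed that low rank of $Q^*$ alone permits exponential error growth in the horizon, and introduced the shared-factor assumption used here. For episodic MDPs with $H$ different steps, their bound is $\widetilde O((S+A)H^5/\varepsilon^2)$ times a polynomial in the rank, coherence and condition number. The tabular horizon exponent in that setting is four, which Corollary 2 attains.

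Stojanovic, Jedra and Proutiere [21] replaced incoherence by spikiness and obtained $\widetilde O((S+A)\,\mathrm{poly}(H)/\varepsilon^2)$, again with a condition number. They assume only that the value matrices of policies have low rank. Our hard instances have this property, but our upper bounds use the shared factor.

With known linear features, Kitamura et al. [12] reached the cubic rate by variance-weighted regression on an optimal design. We use this idea, the total-variance bound of [2], and the monotone variance-reduced value iteration of [20].

#### 1.2.2 CUR decompositions and entrywise estimation

A matrix of rank $d$ can be written as $CU^{-1}R$ using $d$ columns, $d$ rows and their intersection. Stable choices come from volume maximization [7, 18] and barycentric spanners [1]. Under incoherence, a matrix Chernoff bound justifies uniform choices, as in [5] for matrices and [22] for tensor slices. Lemma 2 is this argument. Krishnamurthy and Singh [13] showed that adaptive sampling needs incoherence on only one side.

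Linearizing around a pilot estimate turns low-rank estimation into misspecified linear regression [10, 11], and related corrections give entrywise inference under uniform sampling [4]. On a general design, the misspecification can be amplified by about $\sqrt n$. We cancel its mean with fresh samples from the selected rows and columns, in the spirit of higher-order bias correction [16].

## 2 Notation and preliminaries

The MDP has $S$ states and $A$ actions, with $S,A\le n$ and $H=1/(1-\gamma)\ge2$. A query $(s,a)$ returns a fresh pair $(\rho,s')$, where $\rho\in[0,1]$ has mean $r(s,a)$ and $s'\sim P(\cdot\mid s,a)$. We use the usual notation $V^\pi,V^*,Q^*$. A stationary, possibly randomized policy $\pi$ is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$ at every state. Throughout, $0<\varepsilon\le1$.

Inequalities between arrays are entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\sigma_d$ for the $d$th singular value. The notation $\widetilde O$ hides powers of $\log(nH/(\varepsilon\delta))$, where $\delta$ is the failure probability.

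For $h\in\mathbb R^S$, let $Ph(s,a)$ and $\mathrm{sd}_h(s,a)$ be the mean and standard deviation of $h(s')$. For $h\in\mathcal H=[0,H-1]^S$, define the *backup*
$$\mathsf B[h]=r+Ph .$$
One query gives an unbiased sample of an entry of $\mathsf B[h]$, with values in $[0,H]$. Note that $Q^*=\mathsf B[\gamma V^*]$.

**Definition 1 (Factor [17]).** An *action factor* is a subspace $\mathcal V\subseteq\mathbb R^A$ containing $r(s,\cdot)$ and $P(s'\mid s,\cdot)$ for all $s,s'$. If $\dim\mathcal V=d$, it has *coherence at most $\mu$* when
$$\|f\|_\infty^2\le \frac{\mu d}{A}\|f\|^2\qquad\text{for all }f\in\mathcal V .$$
A *state factor* is defined in the same way in $\mathbb R^S$, using $r(\cdot,a)$ and $P(s'\mid\cdot,a)$.

The learner knows $d$ and the type of the factor, but not $\mathcal V$. We describe everything for action factors, so that every row of $Ph$ and of $\mathsf B[h]$ lies in $\mathcal V$. For state factors, transpose the matrices in the estimation procedures.

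**Definition 2 (Anchor set).** For $\Gamma\ge1$, a set $J$ of actions is a *$\Gamma$-anchor set* if $\|f\|_\infty\le\Gamma\max_{a\in J}|f(a)|$ for all $f\in\mathcal V$.

We use four published facts.

* **Spanners [1].** A finite set of vectors contains a basis of its span in which every vector of the set has coefficients in $[-2,2]$. Such a *spanner* can be found in polynomial time.
* **Matrix Chernoff [23].** If $v_1,\dots,v_k\in\mathbb R^d$ are i.i.d., $\mathbb Ev_iv_i^\top=I$ and $\|v_i\|^2\le b$, then $\sum_iv_iv_i^\top\succeq\frac k2I$ except with probability $de^{-k/(8b)}$.
* **Nets [3, 8].** For any distribution on $\mathbb R^d$, an i.i.d. sample of size $O((d\log(2/w)+\log(1/\delta))/w)$ meets every closed halfspace of mass at least $w$, except with probability $\delta$.
* **Tabular MDPs [20].** An $\varepsilon$-optimal policy can be found with $\widetilde O(SAH^3/\varepsilon^2)$ queries.

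Let $L=c_0\log(2n/\delta)$, with $c_0$ a large absolute constant. To *measure an entry to accuracy $\zeta$* is to average $\lceil B^2L/\zeta^2\rceil$ fresh samples of it, where the samples lie in an interval of length $B$. By Hoeffding's inequality, the error exceeds $\zeta$ with probability at most $2e^{-2L}$.

A union bound makes all measurements in a procedure accurate, and we argue on this event. When procedures are composed, $\delta$ is divided by the number of calls. An algorithm that cannot execute a step, or reaches its stated query bound, stops with an arbitrary output.

## 3 Proposed sampling scheme

The first procedure estimates a matrix $M$ with rows in $\mathcal V$ from a cross of rows and columns.

> **Procedure 1: Cross$(M,\eta)$**, given a $\Gamma$-anchor set $J$.
> 1. Put $\zeta=\eta/(5\Gamma|J|)$. Measure $M(:,J)$ to accuracy $\zeta$, obtaining $\widehat C$.
> 2. Let $I$ index a spanner of the rows of $\widehat C$. Write $\widehat C=T\,\widehat C(I,:)$ with $\|T\|_\infty\le2$.
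> 3. Measure $M(I,:)$ to accuracy $\zeta$, obtaining $\widehat R$. Return $T\widehat R$.

The second procedure finds a well-conditioned basis of $\mathcal V$ whose entries can be sampled. It learns the whole next-state distribution at a few pairs, at several levels of accuracy.

> **Procedure 2: Core$(\lambda)$.**
> 1. Put $q=\lceil dLn\rceil$, $\theta=\lambda/(4d^3L^2)$, $\zeta=\theta/(2d^2)$ and $K=2d/\theta$. Draw states $s_1,\dots,s_q$ and actions $a_1,\dots,a_q$ independently and uniformly.
> 2. Define an array $\widehat X$ with rows $(i,h)\in[q]\times\mathcal H$ and columns $j\in[q]$. If $ij\le(H/\zeta)^2$, query $(s_i,a_j)$ exactly $\lceil H^2(S+L)/(\zeta^2ij)\rceil$ times, and let $\widehat X((i,h),j)$ be the average of $\rho+h(s')$ divided by $\sqrt{ij}$. Otherwise let it be zero.
> 3. Maintain a square submatrix $G=\widehat X(I',J')$, initially empty. Apply the first available rule until neither applies.
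>    * If $|G^{-1}(j,i)|>1/\theta$, delete row $i$ and column $j$.
>    * If $|I'|<d$ and $|\widehat X(i,j)-\widehat X(i,J')G^{-1}\widehat X(I',j)|>2\theta$ for some row $i$ and column $j$ of $\widehat X$, add them.
> 4. Let $R$ be the matrix with rows $\mathsf B[h](s_i,:)$ for $(i,h)\in I'$. Put $J_0=\{a_j:j\in J'\}$ and $U=R(:,J_0)$. Measure $R$ to accuracy $1/(6d^2K)$, and let $J$ index a spanner of the measured columns.

The error of Procedure 1 at $(s,a)$ comes from noise on the cross. To obtain $H^3$, the error must instead scale with $\mathrm{sd}_h(s,a)$, which can be much smaller. The third procedure achieves this by a weighted regression. The cross supplies the regression features and also corrects their bias.

> **Procedure 3: Refine$(h,\beta)$**, after Procedure 2. Write $M=\mathsf B[h]$ and $C=M(:,J_0)$.
> 1. Set $\tau^2=\mathrm{Cross}(P(h^2),H)-\mathrm{Cross}(Ph,1)^2+4H$, with entrywise squares.
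> 2. Define $\zeta$ by $dK\zeta^2=\beta\sqrt H/32$. Measure $C$ and $R$ to accuracy $\zeta$, using $m_1=\lceil H^2L/\zeta^2\rceil$ samples per entry. Call the results $\widetilde C$ and $\widetilde R$.
> 3. Let $\mathcal L=\{\widetilde CY+Y'\widetilde R:\ Y\in\mathbb R^{d\times A},\ Y'\in\mathbb R^{S\times d}\}$. By Lemma 4, choose pairs $e_1,\dots,e_m$ and, for each pair $e$, a vector $x(e)\in\mathbb R^m$ such that
> $$\|x(e)\|\le1,\qquad \frac{F(e)}{\tau(e)}=\sum_{j=1}^m x_j(e)\frac{F(e_j)}{\tau(e_j)}\quad\text{for all }F\in\mathcal L. \tag{1}$$
> 4. Measure $U$ to accuracy $1/(2dK\sqrt m)$, obtaining $\widehat U$.
> 5. For each $e_j=(s,a)$, form fresh averages $\bar y$, $\bar c$ and $\bar r$ of $M(s,a)$, $C(s,:)$ and $R(:,a)$. Use $m_2=\lceil128/\beta^2\rceil$ samples for the first, and $m_1$ per entry for the others. Set
> $$Z_j=\bar y-\big(\bar c-\widetilde C(s,:)\big)\,\widehat U^{-1}\big(\bar r-\widetilde R(:,a)\big). \tag{2}$$
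> Then set $M'(e)=\tau(e)\sum_jx_j(e)Z_j/\tau(e_j)$ for every $e$.
> 6. Run Step 5 independently $2\lceil L\rceil+1$ times. Return the entrywise median $\widehat M$, together with $\tau$.

### 3.1 Theoretical results

Let $\mathfrak M(n,H,d,\mu,\lambda)$ be the class of MDPs as above that have a factor of dimension $d$ and coherence at most $\mu$, and satisfy
$$\sigma_d(Q^*)\ge\lambda\sqrt{SA}. \tag{3}$$
The choice $\lambda=0$ imposes no spectral condition. Let $N^*$ be the least query budget with which some algorithm, knowing these parameters, returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every MDP in the class.

**Theorem 1.** *Fix $d\ge3$ and $\mu\ge4$. There is $c_d>0$ such that, for $n>4d$, $H\ge40$, $0<\varepsilon\le1$ and $0\le\lambda\le c_dH$,*
$$N^*=\widetilde\Theta\left(\frac{nH^3}{\varepsilon^2}\,\min\Big\{1+\frac\varepsilon\lambda,\;H,\;n\Big\}\right).$$
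*The implied constants depend only on $d$ and $\mu$.*

**Remark 1.** For $n\ge H$ there are three regimes.

| Conditioning | Minimax number of queries, up to logarithms |
|---|---|
| $\lambda\ge\varepsilon$ | $nH^3/\varepsilon^2$ |
| $\varepsilon/H\le\lambda\le\varepsilon$ | $nH^3/(\lambda\varepsilon)$ |
| $\lambda\le\varepsilon/H$ | $nH^4/\varepsilon^2$ |

The largest normalized singular value of $Q^*$ can be of order $H$. In that case, condition numbers up to order $H/\varepsilon$ cost nothing.

Theorem 1 rests on three results. The first concerns the estimation of a single backup.

**Theorem 2.** *Suppose there is a factor of dimension $d$, and $\sigma_d(\mathsf B[h^*])\ge\lambda\sqrt{SA}>0$ for some unknown $h^*\in\mathcal H$. Given $h\in\mathcal H$ and $0<\beta\le1$, Procedures 2 and 3 use*
$$\widetilde O\left(d^{O(1)}\,n\Big(\frac1{\beta^2}+\frac{H^{3/2}}{\beta\lambda}+\frac{H^2}{\lambda^2}+H^2\Big)\right)$$
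*queries. With probability at least $1-\delta$,*
$$|\widehat M-\mathsf B[h]|\le\beta\tau\qquad\text{and}\qquad\tau\le\mathrm{sd}_h+3\sqrt H .$$

The second shows that either incoherence or conditioning alone gives a sample size linear in $n$.

**Theorem 3.** *Suppose there is a factor of dimension $d$. An $\varepsilon$-optimal policy can be found in polynomial time, with probability at least $1-\delta$, using the following numbers of queries.*

*(a) If the factor has coherence at most $\mu$:* $\ \widetilde O\big((\mu d)^4\,nH^4/\varepsilon^2\big)$.

*(b) If (3) holds with $\lambda>0$:*
$$\widetilde O\left(d^{O(1)}\,n\Big(\frac{H^3}{\varepsilon^2}+\frac{H^3}{\lambda\varepsilon}+\frac{H^2}{\lambda^2}\Big)\right).$$

The third is the lower bound, which loses no logarithm.

**Theorem 4.** *Under the hypotheses of Theorem 1, there is $c_d'>0$ such that*
$$N^*\ge c'_d\,\frac{nH^3}{\varepsilon^2}\min\Big\{1+\frac\varepsilon\lambda,\;H,\;n\Big\}.$$

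Two consequences allow a direct comparison with earlier work.

**Corollary 1.** *Suppose there is a factor of dimension $d$, both singular subspaces of $Q^*$ have coherence at most $\mu$, and $\sigma_1(Q^*)\le\kappa\,\sigma_d(Q^*)$. For fixed $d,\mu,\kappa$, $\widetilde O(nH^3/\varepsilon^2)$ queries suffice. This is optimal up to logarithms when $d\ge3$, $\mu\ge4$, $n>4d$, $H\ge40$ and $\kappa$ exceeds a constant depending on $d$.*

**Corollary 2.** *Consider an episodic MDP with $H$ steps. Suppose each step $t$ has its own factor of dimension $d$, and $\sigma_d(Q_t^*)\ge\lambda\sqrt{SA}$ with $\lambda\ge\varepsilon/H$. Then $\widetilde O\big(d^{O(1)}(1+\varepsilon/\lambda)\,nH^4/\varepsilon^2\big)$ queries suffice.*

## 4 An efficient solver

### 4.1 Value iteration with one refined backup

For a reward matrix $\tilde r$, let $\widetilde V^\pi$ and $\widetilde V^*$ be the values of the MDP $(\tilde r,P)$. Call a vector $V$ and a deterministic policy $\pi$ a *certified pair* for $\tilde r$ if
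$$V(s)\le(\tilde r+\gamma PV)(s,\pi(s))\qquad\text{for all }s.$$
Iterating this inequality gives $V\le\widetilde V^\pi\le\widetilde V^*$. The following planner is the scheme of [20], with Procedure 1 supplying the backups.

> **Algorithm 1: Plan$(\tilde r,V,\pi,\Delta,\varepsilon')$.** For $D=\Delta,\Delta/2,\dots$, while $D>\varepsilon'$:
> 1. Put $\bar V=V$ and $\eta=D/(16H)$. Obtain an estimate $F$ of $\tilde r+\gamma P\bar V$ with error at most $\eta$, as in Lemma 5.
> 2. Repeat $\lceil2H\rceil$ times: compute
> $$Q=F+\mathrm{Cross}(\gamma P(V-\bar V),\eta)-2\eta .$$
> At every $s$ with $\max_aQ(s,a)>V(s)$, set $V(s)$ to this maximum and $\pi(s)$ to a maximizer.
>
> Return $(V,\pi)$.

For Theorem 3(a), we draw uniform anchors and run $\mathrm{Plan}(r,0,\pi,H,\varepsilon)$ from any policy $\pi$. For Theorem 3(b), one call to Procedure 3 suffices.

> **Algorithm 2.**
> 1. Run $\mathrm{Core}(\lambda)$.
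> 2. Compute $(V_0,\pi_0)=\mathrm{Plan}(r,0,\pi,H,\varepsilon\sqrt H)$ from any policy $\pi$.
> 3. Compute $(\widehat M,\tau)=\mathrm{Refine}(\gamma V_0,\beta)$ with $\beta=\varepsilon/(100H^{3/2})$.
> 4. Define $\tilde r$ implicitly by $\tilde r+\gamma PV_0=\widehat M+\beta\tau$. Return the policy of $\mathrm{Plan}(\tilde r,V_0,\pi_0,2\varepsilon\sqrt H,\varepsilon/2)$.

### 4.2 Computational complexity analysis

We count arithmetic operations. The array in Procedure 2 is stored through its empirical rewards and transition laws. For fixed $(s_i,a_j)$, the expression in the second pivoting rule is affine in $h$. Its extreme values on the box $\mathcal H$ are therefore found coordinate by coordinate. Lemma 3 bounds the number of pivots by $O(d\log(dH/\theta))$.

The remaining steps are averages, spanner computations and linear algebra in dimension at most $2dn$. The running time is thus polynomial in $n$ and the number of queries.

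## 5 Conclusion

A latent factor reduces the cost of reinforcement learning from quadratic to linear in $n$. The horizon dependence stays cubic when the weakest direction of $Q^*$ is at least as large as the target accuracy, and rises to quartic when that direction is very weak. We have not optimized the powers of $d$ and $\mu$. The lower bound uses comparable numbers of states and actions, and for episodic MDPs we have proved only an upper bound. It remains open whether the same rates hold without a shared factor, when only the value matrices of policies have low rank.

## Appendix A. Proof of Theorem 2

### A.1 Supporting lemmas

**Lemma 1.** *Let $J$ be a $\Gamma$-anchor set of size $k$. Suppose the rows of $M$ lie in $\mathcal V$ and its samples lie in an interval of length $B$. Then Procedure 1 has entrywise error at most $\eta$ and uses $O(\Gamma^2k^3nL\,(1+B^2/\eta^2))$ queries.*

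*Proof.* Fix $s$, and let $f=M(s,:)-T(s,:)M(I,:)\in\mathcal V$. We have $|I|\le k$ and $\widehat C(s,:)=T(s,:)\widehat C(I,:)$, so $|f|\le(1+2k)\zeta$ on $J$. The error in row $s$ is therefore at most
$$\Gamma(1+2k)\zeta+2k\zeta\le5\Gamma k\zeta=\eta .$$
At most $2kn$ entries are measured. ∎

**Lemma 2.** *If $\mathcal V$ has coherence at most $\mu$, then $\lceil8\mu d\log(2d/\delta)\rceil$ uniform actions form a $\sqrt{2\mu d}$-anchor set with probability at least $1-\delta$.*

*Proof.* Take a matrix whose columns are an orthonormal basis of $\mathcal V$, and multiply it by $\sqrt A$. A uniform row is isotropic and has squared norm at most $\mu d$. The matrix Chernoff bound gives, simultaneously for all $f\in\mathcal V$,
$$\max_{a\in J}f(a)^2\ge\frac{\|f\|^2}{2A}\ge\frac{\|f\|_\infty^2}{2\mu d}.\qquad∎$$

**Lemma 3.** *Under the hypotheses of Theorem 2, Procedure 2 uses $\widetilde O(d^{O(1)}nH^2/\lambda^2)$ queries. With probability at least $1-\delta$, the rows of $R$ form a basis of $\mathcal V$, we have $\|U^{-1}\|\le K=8d^4L^2/\lambda$, and $J$ is a $4d$-anchor set of size at most $d$.*

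*Proof.* Put $X((i,h),j)=\mathsf B[h](s_i,a_j)/\sqrt{ij}$. Note that $\theta\le\lambda\le H$.

*Step 1: $\|\widehat X-X\|_\infty\le\zeta$.* If $(i,j)$ is not queried, then $|X|\le H/\sqrt{ij}<\zeta$ there. Otherwise the error is affine in $h$, so it suffices to control it at the $2^S$ vertices of $\mathcal H$. By Hoeffding's inequality, this fails with probability at most $2^{S+1}e^{-2(S+L)}\le2e^{-2L}$. Take a union bound over the $q^2$ pairs.

These estimates use at most $2H^2(S+L)(1+\log q)^2/\zeta^2$ queries. Adding the final measurement of $R$ gives the stated cost.

*Step 2: $X$ has a well-conditioned submatrix.* The singular value decomposition gives $\mathsf B[h^*](s,a)=u_s^\top\Sigma v_a$, where
$$\frac1S\sum_su_su_s^\top=\frac1A\sum_av_av_a^\top=I_d,\qquad\Sigma\succeq\lambda I_d .$$
Apply the net theorem with $w=k/(2S)$ for each $k\in[S]$. With probability at least $1-\delta/4$, for every $k$, each halfspace containing $u_s$ for at least $k/2$ states contains some $u_{s_i}$ with $i\le dLS/k$.

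Fix a unit vector $z$, and sort the numbers $|\langle u_s,z\rangle|$ as $t_1\ge\dots\ge t_S$. Since $\sum_kt_k^2=S$ and $\sum_{k\le S}1/k\le L$, some $k$ satisfies $t_k^2\ge S/(kL)$. One of the halfspaces $\{u:\pm\langle u,z\rangle\ge t_k\}$ contains $u_s$ for at least $k/2$ states. Writing $\bar u_i=u_{s_i}/\sqrt i$, we conclude that
$$\max_{i\le q}\langle\bar u_i,z\rangle^2\ge\frac1{dL^2}\qquad\text{for every unit vector }z .$$

Choose $d$ of the vectors $\bar u_i$ with the largest absolute determinant. By Cramer's rule, every $\bar u_i$ is a combination of these with coefficients in $[-1,1]$. By Cauchy–Schwarz, their matrix has smallest singular value at least $1/(dL)$. The same argument applies to the vectors $v_{a_j}/\sqrt j$. Hence $X$ has a $d\times d$ submatrix, in rows of the form $(i,h^*)$, whose smallest singular value is at least
$$\frac{\lambda}{d^2L^2}=4d\theta. \tag{4}$$

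*Step 3: pivoting finds such a submatrix.* Consider $\Phi=|\det G|/\theta^{|I'|}$, which starts at one. A deletion multiplies $|\det G|$ by $|G^{-1}(j,i)|$, so it increases $\Phi$. An addition multiplies $|\det G|$ by the absolute Schur complement, so it more than doubles $\Phi$. Thus $G$ stays invertible. Since $\Phi\le(dH/\theta)^d$, there are $O(d\log(dH/\theta))$ pivots.

Suppose the process stops with $|I'|<d$. Then $X$ is entrywise within $2\theta+\zeta\le3\theta$ of $\widehat X(:,J')G^{-1}\widehat X(I',:)$, which has rank less than $d$. Every $d\times d$ submatrix of $X$ then has smallest singular value at most $3d\theta$, contradicting (4).

So $|I'|=d$, and $\|G^{-1}\|\le d/\theta$ because no deletion is available. Therefore
$$\sigma_d(X(I',J'))\ge\theta/d-d\zeta=1/K .$$
The matrix $U$ is obtained from $X(I',J')$ by scaling rows and columns by numbers at least one. Hence $\|U^{-1}\|\le K$, and the $d$ rows of $R$ form a basis of $\mathcal V$.

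*Step 4: anchors.* Let $f=z^\top R\in\mathcal V$. Then $z^\top=f(J_0)U^{-1}$, so $\|z\|_1\le dK\|f\|_\infty$. The spanner property of the measured columns gives
$$\|f\|_\infty\le2d\max_{a\in J}|f(a)|+\frac{(2d+1)\|z\|_1}{6d^2K}\le2d\max_{a\in J}|f(a)|+\frac12\|f\|_\infty .\qquad∎$$

The next lemma is a simple form of the volumetric spanners of [9].

**Lemma 4.** *Let $\mathcal L$ be a space of $S\times A$ matrices of dimension $p\ge1$, and let $\tau>0$. Then (1) can be achieved in polynomial time with $m=O(p\log 2p)$.*

*Proof.* Let $\phi_e\in\mathbb R^p$ list the values at $e$ of a basis of $\mathcal L$, divided by $\tau(e)$. Start the list $e_1,e_2,\dots$ with a spanner of these vectors. Use that spanner as the coordinate basis, so that $\|\phi_e\|^2\le4p$ for all $e$.

Put $\Lambda=\sum_j\phi_{e_j}\phi_{e_j}^\top$. While some $e$ has $\phi_e^\top\Lambda^{-1}\phi_e>1$, append it. Each addition more than doubles the determinant, so after $t$ additions
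$$2^t\le\det\Lambda\le(\operatorname{tr}\Lambda/p)^p\le(1+4t)^p .$$
Thus $t=O(p\log2p)$. At termination, put $x_j(e)=\phi_{e_j}^\top\Lambda^{-1}\phi_e$. Then $\sum_jx_j(e)\phi_{e_j}=\phi_e$ and $\|x(e)\|^2=\phi_e^\top\Lambda^{-1}\phi_e\le1$. ∎

### A.2 The proof of Theorem 2

Condition on the conclusion of Lemma 3 and on accurate outcomes of Steps 1–4 of Procedure 3. The samples of Step 5 are independent of these outcomes.

*The variance proxy.* By Lemma 1, the two estimated terms in Step 1 have errors at most $H$ and $2H$. Hence
$$\mathrm{sd}_h^2+H\le\tau^2\le\mathrm{sd}_h^2+7H .$$
In particular, $\sqrt H\le\tau\le\mathrm{sd}_h+3\sqrt H$. One sample of $M(e)$ has variance at most $(\tfrac12+\mathrm{sd}_h(e))^2\le2\tau(e)^2$.

*Linearization.* The rows of $M$ lie in the row space of $R$, so $M=CU^{-1}R$. Put $D_C=C-\widetilde C$ and $D_R=R-\widetilde R$. Then
$$M=M_{\rm lin}+D_CU^{-1}D_R,\qquad M_{\rm lin}=\widetilde CU^{-1}R+D_CU^{-1}\widetilde R\in\mathcal L. \tag{5}$$
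The rows of $D_C$ and the columns of $D_R$ have norm at most $\sqrt d\,\zeta$. Therefore
$$\|D_CU^{-1}D_R\|_\infty\le\omega:=dK\zeta^2=\beta\sqrt H/32 .$$
Step 4 gives $\|\widehat U-U\|\le1/(2K\sqrt m)$, and hence
$$\|\widehat U^{-1}\|\le2K,\qquad\|U^{-1}-\widehat U^{-1}\|\le K/\sqrt m .$$

*Bias.* The averages $\bar c$ and $\bar r$ in (2) are independent and unbiased. By (5),
$$\mathbb EZ_j=M_{\rm lin}(e_j)+b_j,\qquad b_j=\big(D_C(U^{-1}-\widehat U^{-1})D_R\big)(e_j),\qquad|b_j|\le\frac{\omega}{\sqrt m}.$$
Apply (1) to $M_{\rm lin}$, and use $\|x(e)\|_1\le\sqrt m$ and $\tau\ge\sqrt H$. This gives
$$|\mathbb EM'(e)-M(e)|\le\omega+\frac{\tau(e)\,\omega}{\sqrt H}\le\frac{\beta\tau(e)}{16}.$$

*Variance.* Each coordinate of $\bar c-\widetilde C(s,:)$ and of $\bar r-\widetilde R(:,a)$ has squared mean at most $\zeta^2$ and variance at most $\zeta^2$. By independence, the subtracted term in (2) has second moment at most $(2K)^2(2d\zeta^2)^2=16\omega^2$. Thus
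$$\frac{\operatorname{Var}Z_j}{\tau(e_j)^2}\le\frac2{m_2}+\frac{16\omega^2}{H}\le\frac{\beta^2}{32}.$$
The $Z_j$ are independent and $\|x(e)\|\le1$, so $\operatorname{Var}M'(e)\le\beta^2\tau(e)^2/32$.

Markov's inequality for the squared error now gives $\mathbb P(|M'(e)-M(e)|>\beta\tau(e))\le9/256$. The median in Step 6 fails with probability $e^{-\Omega(L)}$. A union bound over $e$ proves the error bound.

*Queries.* We have $\dim\mathcal L\le2dn$, so $m=\widetilde O(dn)$. Up to logarithms and powers of $d$, the costs are:

* $nH^2$ for Step 1;
* $nH^2K^2$ for Step 4;
* $n(m_1+m_2)$ for Steps 2, 5 and 6, where $m_1=\widetilde O(1+dKH^{3/2}/\beta)$.

Substituting $K=8d^4L^2/\lambda$ and adding the cost in Lemma 3 completes the proof. ∎

## Appendix B. Proof of Theorem 3

### B.1 Supporting lemmas

**Lemma 5.** *Let a $\Gamma$-anchor set of size $k$ be given. Let $(V_0,\pi_0)$ be certified for $\tilde r$, with $\widetilde V^*-V_0\le\Delta$. Suppose that either*

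*(i) $\tilde r=r$, $V_0=0$ and $\Delta=H$, or*

*(ii) the matrix $\tilde r+\gamma PV_0$ is known.*

*For $\varepsilon'\le\Delta$, Algorithm 1 returns a certified pair with $V\ge V_0$ and $\widetilde V^*-V\le\varepsilon'$. It uses*
$$\widetilde O\Big(\Gamma^2k^3n\big(H^2\Delta^2/\varepsilon'^2+H^3\log(2\Delta/\varepsilon')\big)\Big)$$
*queries.*

*Proof.* Suppose an epoch starts from a certified pair with $\bar V\ge V_0$ and $\widetilde V^*-\bar V\le D$.

In case (i), obtain $F$ by applying Procedure 1 to $\mathsf B[\gamma\bar V]$. In case (ii), apply it to $\gamma P(\bar V-V_0)$ and add the known matrix. In both cases the rows lie in $\mathcal V$ and the samples lie in $[0,\Delta]$.

While the pair is certified, $0\le V-\bar V\le D$. So the samples in the inner loop lie in $[0,D]$, and Lemma 1 gives
$$\tilde r+\gamma PV-4\eta\le Q\le\tilde r+\gamma PV .$$
The update only increases $V$, so the upper bound shows that the pair stays certified. By the lower bound, the error $e=\|\widetilde V^*-V\|_\infty$ is replaced by at most $\gamma e+4\eta$. After $\lceil2H\rceil$ updates, it is at most
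$$\gamma^{2H}D+4H\eta\le D/2 .$$
This proves correctness by induction.

By Lemma 1, an epoch costs $\widetilde O(\Gamma^2k^3n(H^2\Delta^2/D^2+H^3))$ queries. Summing over the epochs gives the claim. ∎

The next bound is due to [2]. We include a proof.

**Lemma 6.** *Let $\pi$ be deterministic, with transition matrix $P_\pi$, and put $g(s)=\mathrm{sd}_{\gamma V^\pi}(s,\pi(s))$. Then $(I-\gamma P_\pi)^{-1}g\le\sqrt2\,H^{3/2}$.*

*Proof.* Write $v=V^\pi$. Since $\gamma P_\pi v=v-r_\pi$,
$$g^2=\gamma^2P_\pi(v^2)-(v-r_\pi)^2\le2H-(I-\gamma P_\pi)(v^2).$$
The matrix $(I-\gamma P_\pi)^{-1}$ is nonnegative with row sums $H$. Hence $(I-\gamma P_\pi)^{-1}(g^2)\le2H^2$, and Cauchy–Schwarz finishes the proof. ∎

### B.2 The proof of Theorem 3

The pair $(0,\pi)$ is certified for $r$. Part (a) therefore follows from Lemma 2 and Lemma 5(i), because $\Gamma^2k^3=\widetilde O((\mu d)^4)$.

For part (b), take $h^*=\gamma V^*$. Lemma 3 supplies anchors with $\Gamma^2k^3=O(d^5)$. Step 2 of Algorithm 2 costs $\widetilde O(d^5nH^3/\varepsilon^2)$ queries. It gives a certified pair with $V_0\ge0$ and $0\le V^*-V_0\le\varepsilon\sqrt H$.

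Step 3 uses fresh samples, so the proof of Theorem 2 applies to $h=\gamma V_0$ given the past. Its cost is within the claimed bound, and it yields
$$0\le\tilde r-r\le2\beta\big(\mathrm{sd}_{\gamma V_0}+3\sqrt H\big). \tag{6}$$
Since $\tilde r\ge r$, the pair $(V_0,\pi_0)$ is also certified for $\tilde r$. By (6),
$$\widetilde V^*-V_0\le8\beta H^2+\varepsilon\sqrt H\le2\varepsilon\sqrt H .$$
Lemma 5(ii) thus applies to Step 4. With $\widetilde O(d^5nH^3)$ queries, it returns a policy $\pi$ satisfying
$$\widetilde V^\pi\ge\widetilde V^*-\varepsilon/2\ge V^*-\varepsilon/2 .$$

Put $e=\|V^*-V^\pi\|_\infty$. The triangle inequality for standard deviations gives
$$\mathrm{sd}_{\gamma V_0}\le\mathrm{sd}_{\gamma V^\pi}+\varepsilon\sqrt H+e .$$
By (6) and Lemma 6,
$$\widetilde V^\pi-V^\pi=(I-\gamma P_\pi)^{-1}(\tilde r-r)_\pi\le9\beta H^{3/2}+2\beta H(\varepsilon\sqrt H+e)\le0.11\,\varepsilon+\frac e{50}.$$
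Hence $e\le0.61\,\varepsilon+e/50$, so $e\le\varepsilon$. The running time was bounded in Section 4.2. ∎

## Appendix C. Proof of Theorem 4

The hard instances hide a better action at one state. The improvement is the product of a perturbation of that state and a perturbation of that action. Each perturbation alone is visible only through transitions of high variance.

### C.1 Construction

Let $m=\lfloor(n-1)/d\rfloor\ge4$ and $\xi=10\varepsilon/H^2\le1/(4H)$.

There are $d$ groups of $m$ actions, named $\mathcal Y,\mathcal W_0,\dots,\mathcal W_{d-2}$. There are $d$ groups of $m$ states, named $\mathcal G,\mathcal X,\mathcal Z_1,\dots,\mathcal Z_{d-2}$, and one further state $b$. The states of $\mathcal G$ and the state $b$ are absorbing. The reward is one on $\mathcal G$ and zero elsewhere. Fix $g\in\mathcal G$.

The parameters are $\ell\in[\xi,1/16]$, $y^*\in\mathcal Y$, $\nu\in[0,1]$ and $\alpha\in[0,1/16]^{\mathcal X}$, with $\alpha_x\nu\le\xi$ for every $x$. Put
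$$\varphi_1=\mathbf 1_{\mathcal W_1}+\nu\mathbf 1_{\{y^*\}},\qquad\varphi_k=\mathbf 1_{\mathcal W_k}\quad(2\le k\le d-2).$$
For $z\in\mathcal Z_k$ and $x\in\mathcal X$, set
$$P(g\mid z,\cdot)=\tfrac12+\ell\varphi_k,\qquad P(x\mid x,\cdot)=\gamma\mathbf 1_{\mathcal Y},$$
$$P(g\mid x,\cdot)=\frac{\mathbf 1_{\mathcal Y}}{2H}+\frac{1-\mathbf 1_{\mathcal Y}}8+\alpha_x\varphi_1 .$$
All remaining probability goes to $b$. We use two families.

* **Family I** is indexed by $(x^*,y^*)\in\mathcal X\times\mathcal Y$. It has $\nu=\sqrt{\xi/\ell}$, $\alpha_{x^*}=\sqrt{\ell\xi}$, and $\alpha_x=0$ for $x\ne x^*$. Its null model has $\nu=0$ and $\alpha\equiv0$.
* **Family II** is indexed by $y^*\in\mathcal Y$. It has $\nu=16\xi$ and $\alpha\equiv1/16$. Its null model has $\nu=0$ and $\alpha\equiv1/16$. Here $x^*$ denotes any fixed state of $\mathcal X$.

In both families, $\alpha_{x^*}\nu=\xi$. Always playing an action of $\mathcal Y\setminus\{y^*\}$ at $x\in\mathcal X$ gives the value
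$$\frac{\gamma/2}{1-\gamma^2}=\frac{\gamma H}{2(1+\gamma)}\ge\frac{\gamma H}4. \tag{7}$$
An action outside $\mathcal Y$ gives at most $3\gamma H/16$.

### C.2 Supporting lemmas

**Lemma 7.** *There is $C_d\ge1$ such that both families lie in $\mathfrak M(n,H,d,4,\ell H/C_d)$.*

*Proof.* The space $\mathcal V=\operatorname{span}(\mathbf 1,\mathbf 1_{\mathcal Y},\varphi_1,\dots,\varphi_{d-2})$ is an action factor of dimension $d$. Every $f\in\mathcal V$ is constant on each action group after $y^*$ is removed, and
$$f(y^*)=f_{\mathcal Y}+\nu(f_{\mathcal W_1}-f_{\mathcal W_0}).$$
Hence $\|f\|_\infty^2\le3\|f\|^2/(m-1)\le4d\|f\|^2/A$.

Delete the rows $x^*,b$ and the column $y^*$ from $Q^*/H$. The result consists of $d\times d$ constant blocks, each with at least $m-1$ rows and columns. Its distinct rows are
$$\mathbf 1,\qquad\frac\gamma2\mathbf 1+\gamma\ell\,\mathbf 1_{\mathcal W_k}\quad(1\le k\le d-2),\qquad\frac\gamma8\mathbf 1+c\,\mathbf 1_{\mathcal Y}+\gamma\alpha'\mathbf 1_{\mathcal W_1}.$$
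Here $\alpha'\in\{0,1/16\}$, and $1/16\le c\le1$ by (7).

Solve successively for $\mathbf 1_{\mathcal W_k}$ with $k\ge1$, then $\mathbf 1_{\mathcal Y}$, then $\mathbf 1_{\mathcal W_0}$. This expresses every group indicator through these rows, with coefficients $O_d(1/\ell)$. The $d\times d$ matrix of block values therefore has smallest singular value $\Omega_d(\ell)$. Deleting rows and columns does not increase singular values, so
$$\sigma_d(Q^*)=\Omega_d((m-1)\ell H)=\Omega_d(\ell H\sqrt{SA}).\qquad∎$$

**Lemma 8.** *In either family, every $\varepsilon$-optimal policy has $\pi(y^*\mid x^*)>1/2$.*

*Proof.* The optimal action at $x^*$ is $y^*$. The gap $V^*(x^*)-Q^*(x^*,a)$ equals $\gamma H\xi$ for $a\in\mathcal Y\setminus\{y^*\}$. It is at least $\gamma H/16$ for $a\notin\mathcal Y$.

Suppose $\pi(y^*\mid x^*)\le1/2$, and let $w$ be the probability that $\pi$ plays outside $\mathcal Y$ at $x^*$. The values of $g$ and $b$ do not depend on the policy. Since $\xi\le1/32$,
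$$V^*(x^*)-V^\pi(x^*)\ge\frac{\gamma H\xi/2+\gamma Hw/32}{1-\gamma^2(1-w)}\ge\frac{\gamma H\xi/2+\gamma Hw/32}{2/H+w}.$$
The right side is at least $\min\{\gamma H^2\xi/4,\ \gamma H/32\}$, which exceeds $\varepsilon$ because $H\ge40$. ∎

### C.3 The proof of Theorem 4

Take $c_d=1/(16C_d)$ and $\ell=\max\{\xi,\,C_d\lambda/H\}$. By Lemma 7, both families belong to the class. Consider an algorithm that uses at most $N$ queries and succeeds with probability at least $3/4$.

By Lemma 8, the event $\{\pi(y^*\mid x^*)>1/2\}$ has probability at least $3/4$ under the corresponding member of a family. Under the null model, its probability averaged over the family is at most $1/m\le1/4$. Pinsker's and Jensen's inequalities give
$$\operatorname{avg}\ \mathrm{KL}(\mathbb P_{\rm null}\,\|\,\mathbb P_{\rm member})\ge\tfrac12. \tag{8}$$
By the chain rule [14, Lemma 15.1], each divergence is the sum of the one-query divergences, weighted by the expected query counts under the null model. We bound these using $\mathrm{KL}(p\|p')\le\sum_i(p_i-p_i')^2/p_i'$.

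In Family I, only three kinds of queries distinguish a member from the null model.

| Query | Divergence at most | Fraction of members affected by a given query |
|---|---|---|
| $(x^*,a)$ with $a\in\mathcal W_1$ | $10\alpha_{x^*}^2=10\ell\xi$ | $1/m$ |
| $(z,y^*)$ with $z\in\mathcal Z_1$ | $5\ell^2\nu^2=5\ell\xi$ | $1/m$ |
| $(x^*,y^*)$ | $6H\xi^2$ | $1/m^2$ |

The last line uses $P(g\mid x^*,y^*)\ge1/(2H)$ and $P(b\mid x^*,y^*)\ge1/(4H)$. From (8),
$$N\ge\min\Big\{\frac m{20\ell\xi},\ \frac{m^2}{12H\xi^2}\Big\}=\Omega_d\Big(\frac{nH^3}{\varepsilon^2}\min\Big\{\frac\varepsilon\lambda,\;H,\;n\Big\}\Big).$$

In Family II, only queries with action $y^*$ are informative. Their divergence is at most $6H\xi^2$ on $\mathcal X$ and $5\xi^2$ on $\mathcal Z_1$. A given query affects at most a $1/m$ fraction of the members, so
$$N\ge\frac{m}{12H\xi^2}=\Omega_d\Big(\frac{nH^3}{\varepsilon^2}\Big).$$
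The larger of the two bounds proves the theorem. ∎

## Appendix D. Proof of Theorem 1 and its corollaries

*Proof of Theorem 1.* Theorem 4 gives the lower bound. The terms $H$ and $n$ in the minimum are attained by Theorem 3(a) and by the tabular algorithm. The term $1+\varepsilon/\lambda$ can be smallest only if $\lambda\ge\varepsilon/H$. In that case $H^2/\lambda^2\le H^3/(\lambda\varepsilon)$, so Theorem 3(b) attains it. ∎

*Proof of Corollary 1.* Run Algorithm 2 with $\lambda=\varepsilon/(\kappa\mu d)$. If (3) holds, Theorem 3(b) applies. Otherwise,
$$\|Q^*\|_\infty\le\frac{\mu d\,\sigma_1(Q^*)}{\sqrt{SA}}\le\varepsilon,$$
and every policy is $\varepsilon$-optimal.

For the lower bound, use Family II with $\ell=1/16$. Its condition number is $O_d(1)$, by Lemma 7 and $\sigma_1(Q^*)\le H\sqrt{SA}$. The right singular subspace is $\mathcal V$. The left singular subspace is spanned by the indicators of the $d$ state groups, so it has coherence at most two. ∎

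*Proof of Corollary 2.* Theorem 2 concerns only a pair $(r,P)$, so it applies at step $t$ with $h^*=V_{t+1}^*$. Put $\beta=\varepsilon/(16H^{3/2})$ and $V_{H+1}=0$. For $t=H,\dots,1$, estimate $r_t+P_tV_{t+1}$ by Theorem 2. Clip the estimate to $[0,H-t+1]$, which does not increase its error. Call the result $Q_t$, and let $V_t$ and $\pi_t$ be its greedy value and policy.

Then $V$ and $\pi$ are optimal for the rewards $\tilde r_t=Q_t-P_tV_{t+1}$, and
$$|\tilde r_t-r_t|\le\beta\big(\mathrm{sd}_{V_{t+1}}+3\sqrt H\big).$$
Let $\pi^*$ be a deterministic optimal policy for the true rewards. Let $D$ be the maximum of $\|\widetilde V_t^{\pi'}-V_t^{\pi'}\|_\infty$ over $t$ and $\pi'\in\{\pi,\pi^*\}$. The optimality of each policy for its own rewards gives $\|V_t-V_t^{\pi'}\|_\infty\le D$ for both.

Along a trajectory of $\pi'$, the expected sum of $\mathrm{sd}^2_{V_{t+1}^{\pi'}}$ equals the variance of the sum of the mean rewards, which is at most $H^2$. By Cauchy–Schwarz, the expected sum of these standard deviations is at most $H^{3/2}$. Hence
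$$D\le\beta\big(4H^{3/2}+HD\big).$$
This gives $D\le\varepsilon/2$, and so $V^*-V^\pi\le2D\le\varepsilon$. The $H$ applications of Theorem 2 use the stated number of queries. ∎
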